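# Best-Reply Dynamics in Large Anonymous Games: How Much Rounding Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Babichenko showed that in Lipschitz anonymous games with $n$ players and two actions, random best replies reach a pure approximate equilibrium in $O(n\log n)$ steps, provided that players observe the number of users of an action rounded to a multiple of $\varepsilon n$. He conjectured that convergence survives without rounding. We prove that rounding on the scale $\log n$ is enough, also in aggregative games, and that this scale is optimal. No rounding is needed if the average player's best reply changes $o(n/\log^2 n)$ times. In general, however, exact observation can make approximate equilibria exponentially slow to reach and exponentially rare in the long run.

## 1 Introduction

An adaptive process justifies equilibrium behavior in a large population only if it finds an equilibrium quickly and then spends most of its time near one. General games admit no quick uncoupled process [11], so one looks for classes of games in which a simple process has both properties.

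Suppose that each of $n$ commuters chooses between car and train. Their tastes differ, but each cares only about her own choice and the share of drivers. At every step a random commuter revises her choice. Babichenko [3] proved that best replies have both properties if everyone sees the share rounded to a multiple of a fixed $\varepsilon$. He asked what happens when the share is seen exactly, and conjectured that the dynamic still converges [3, Remark 5].

We determine how much rounding is needed. If the number of drivers is rounded to a multiple of $m$, the dynamic quickly attains an equilibrium error of order
$$\frac mn+\frac{\log n}{m}.$$
Thus, for a fixed error, the mesh $\varepsilon n$ can be replaced by $O(\log n)$. The first term is the obvious cost of rounding. The second says that very precise information is harmful, and we show that it is necessary too.

This answers the question about exact observation. An approximate equilibrium is always visited eventually. Both good properties hold when best replies do not oscillate too often. Without that condition both can fail.

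## 2 Related Literature

The closest work is [3], whose numbering we quote from the discussion paper. For $n\ge 210/\varepsilon^3$ it states error $2\lambda\varepsilon$, where $\lambda$ is the Lipschitz constant. This allows a mesh of order $n^{2/3}$ and an error of order $n^{-1/3}$ at best. Its time bound is $O(n\log n)$ when only unsatisfied players are drawn, and $O(n^2)$ when all players are drawn. We obtain mesh $O(\log n)$ for a fixed error, error $O(\sqrt{\log n/n})$ for the best mesh, and the same time bound for both ways of drawing.

Babichenko [4] extended the two properties to a best-reply dynamic in aggregative games, and showed that its quasi-linear time is tight. Our contribution is the dependence on the mesh and the treatment of exact observation, rather than the aggregative setting.

Aghaeeyan and Ramazi [1] study exact observation for a fixed finite list of threshold types, and show that long-run fluctuations vanish as $n\to\infty$. Theorem 3 below allows $n$ different types, each with almost linearly many thresholds, and gives finite-time bounds. Existence of pure approximate equilibria is proved in [2] and [7]. Learning based on simultaneous best replies is studied in [12].

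We take two ideas from [3]: the expected motion of the count is governed by the simultaneous best-reply map, and a confined count together with coupon collecting yields an equilibrium. Our upper bound combines Doob's upcrossing argument with exponential drift functions as in [9]. Our lower bound uses the ratchet effect, in which state-dependent noise creates motion [6]; Parrondo's paradox [10] is a relative. Noise-induced cycles of coupled ratchets appear in [13]. Averaging through a Poisson equation is a standard method [5].

## 3 Formal Treatment

There are $n\ge2$ players. Player $i$ has a finite action set $A^i$ and a weight function $h^i:A^i\to[0,1]$. The *count* of a profile is $k(a)=\sum_i h^i(a^i)$. Her payoff is
$$u^i\Big(a^i,\frac{k(a)-h^i(a^i)}{n-1}\Big),$$
where each $u^i(a^i,\cdot)$ is $\lambda$-Lipschitz on $[0,1]$ and $\lambda>0$. We call such a game *aggregative*. It is *binary anonymous* if $A^i=\{0,1\}$, $h^i(a^i)=a^i$, and payoffs are linear between the points $j/(n-1)$. These are the games of [3]. Let $PNE_\epsilon$ be the set of profiles at which no player gains more than $\epsilon$ by deviating.

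Fix $\iota\in\{0,1\}$ and an integer *mesh* $m\ge0$. Player $i$ looks at $z=k(a)-\iota h^i(a^i)$, so she includes herself if $\iota=0$ and excludes herself if $\iota=1$. She observes $\lfloor z\rfloor_m=m\lfloor z/m\rfloor$, where $\lfloor z\rfloor_0=z$. Her *reply* $b^i(z)$ maximizes $u^i(\cdot,\lfloor z\rfloor_m/(n-\iota))$, with ties broken in a fixed order. For $z>n-\iota$ put $b^i(z)=b^i(n-\iota)$. *Exact observation* means $m=0$, which in binary games is the same as $m=1$. All results cover both values of $\iota$.

In the dynamic $BR^*$, a uniformly random player adopts her reply at each step. In $BR$, she is drawn from the *unsatisfied* players, those whose reply differs from their action; if there are none, the profile stays fixed. We write $a(t)$ for the profile at time $t$ and $k_t$ for its count. Let $\mathcal T_{BR^*}(\cdot)$ and $\mathcal T_{BR}(\cdot)$ be the expected hitting times from the worst initial profile.

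Deleting idle steps shows that $\mathcal T_{BR}\le \mathcal T_{BR^*}$. If $\tilde\mu$ is invariant for $BR$, divide $\tilde\mu(a)$ by the number of unsatisfied players (by 1 if there are none) and normalize. This gives an invariant distribution $\mu$ of $BR^*$ with
$$\tilde\mu\le n\mu. \tag{1}$$
We therefore work with $BR^*$ unless stated otherwise. In the theorems, $C,c,\delta_0,n_0$ are positive absolute constants.

**Theorem 1.** *Let $m\ge1$ and $C(m/n+\ln n/m)\le\delta\le1$. In every aggregative game,*
$$\mathcal T_{BR^*}(PNE_{\lambda\delta})\le \frac{Cn\ln n}{\delta}.$$

**Theorem 2.** *Under the same hypothesis, every invariant distribution of $BR^*$ satisfies $\mu(PNE_{\lambda\delta})\ge1-4e^{-cR}$, where*
$$R=\max\Big\{\frac{\delta m}{\ln n+\sqrt{\delta m}},\ \frac{m^2}{n}\Big\}.$$

For $m=\varepsilon n$ these give back the two theorems of [3] up to constants; our time constant depends on $\varepsilon$.

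Next let $V=1+\frac1n\sum_i \operatorname{Var}(h^i\circ b^i)$, where $\operatorname{Var}$ is total variation on $[0,n]$. In a binary game, $V-1$ is the average number of times a player's reply changes.

**Theorem 3.** *Let $m\ge0$ and $C\big(m/n+(V\ln^2n/n)^{1/3}\big)\le\delta\le1$. Then the conclusions of Theorems 1 and 2 hold with $R=Q^3/(\ln n+Q)^2$, where $Q=\delta(n/V)^{1/3}$.*

The term $\ln n/m$ in Theorem 1 cannot be improved.

**Theorem 4.** *Let $n\ge n_0$, $1\le m\le\sqrt n/\ln n$ and $\delta=\delta_0\min\{1,\ln n/m\}$. Put $S=n$ if $m=1$, and $S=\min\{n/m^2,n^{1/3}\}$ otherwise. There is a binary anonymous game in which, for both dynamics,*
$$\mathcal T(PNE_{\lambda\delta})\ge e^{cS}\qquad\text{and}\qquad \mu(PNE_{\lambda\delta})\le e^{-cS}\ \text{ for every invariant }\mu .$$

Since $S\ge\ln^2 n$, the time is always superpolynomial. The case $m=1$ refutes the conjecture of [3] if convergence means either fast arrival or high limit frequency. The weakest reading of the conjecture is true.

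**Theorem 5.** *In every binary anonymous game with exact observation, $\mathcal T_{BR}(PNE_{6\lambda/(n-1)})$ is at most $e^{Cn}$ if $\iota=0$, and at most $e^{Cn\ln n}$ if $\iota=1$.*

## 4 Informal Sketch of the Proof

**The upper bounds.** As in [3], we use the following observation.

**Lemma 1.** *If every player $i$ plays $b^i(z_i)$ for some $z_i\in[0,n-\iota]$ with $|z_i-k(a)|\le x$, then $a\in PNE_{2\lambda(x+m+2)/(n-1)}$.*

*Proof.* Her action is optimal at a proportion within $(x+m+2)/(n-1)$ of the true one, and payoff differences are $2\lambda$-Lipschitz. ∎

So it suffices that the count move by at most about $\delta n$ during about $n\ln n$ steps. Its expected increment is the *drift*
$$d(a)=\frac1n\sum_i h^i\big(b^i(k(a)-\iota h^i(a^i))\big)-\frac{k(a)}n .$$
With a fine mesh there need not be a point that traps the count. We instead cut $[0,n]$ into blocks and count crossings. If the drift is small on much of a block, crossing it takes a long time. Otherwise the block contains many barriers facing the same way. Crossings against them are rare, and hence so are all crossings, because directions alternate.

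**The lower bound.** The count essentially determines the drift. The variance, however, depends on the number of unsatisfied players, which is hidden in the profile. When the drift alternates in sign, the variance decides which way the count travels.

We build alternating wells of two kinds. Time spent in one kind lowers the variance there, which makes that kind harder to leave. The population thus stores one bit, and a small tilt converts the bit into a direction of travel. Near the ends of a fixed range the bit is forced to flip. The count therefore keeps moving, by about $1/m$ per step. It covers a distance $\delta n$ in about $\delta mn$ steps, too few for everyone to revise when $\delta m\ll\ln n$.

## 5 Formal Proof of the Main Theorems

We use two standard facts.

* **Azuma–Hoeffding** (see [14]). If a martingale starts at 0 and each increment lies, given the past, in an interval of length $2b$, then it reaches $x>0$ within $T$ steps with probability at most $e^{-x^2/(2b^2T)}$.
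* **Negative association** [8]. If balls are thrown independently into bins and $Z_i$ indicates that bin $i$ is empty, then $\mathbb E\prod_i e^{-xZ_i}\le\prod_i\mathbb E e^{-xZ_i}$ for $x\ge0$ and any set of bins.

### 5.1 Steep and flat blocks

Cut $[0,n]$ into closed *blocks* of length $W=n/\lceil16/\delta\rceil$, so that $\delta n/17\le W\le\delta n/16$. Fix $w\ge3$, $\eta\in(0,1]$ and positive integers $M,T$ with
$$T\le Mw^2/8. \tag{2}$$

A closed interval of length $w$ is *steep* if $d\ge\eta$ at all profiles with count in it, or $d\le-\eta$ at all of them. It is *flat* if $|d|\le Mw/(8T)$ at all of them. A block is *steep* if it contains $M$ disjoint steep intervals of the same sign, and *flat* if it contains $M$ disjoint flat intervals.

A block $[x,x+W]$ becomes *low* when the count is at most $x$, and *high* when the count is at least $x+W$. In between it keeps its last status. A *passage* is a change between low and high. Write $\langle y\rangle=\min\{w,\max\{0,y\}\}$.

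**Lemma 2.** *The expected total number of passages of steep blocks in $N$ steps is at most $n/W+8Ne^{-\eta w/3}/(Mw^2)$.*

*Proof.* Let $\psi(y)=e^{\eta y}-1-\eta y$. Then $\psi(\langle y\rangle)\le\psi(y)$ for all $y$, and Jensen's inequality gives
$$\psi(w)=\eta^2w^2\int_0^1(1-t)e^{\eta wt}\,dt\ge\tfrac12\eta^2w^2e^{\eta w/3}.$$

Consider an interval $[x,x+w]$ on which $d\le-\eta$, and put $y=k_t-x$. Recall that $e^u\le1+u+u^2$ for $|u|\le1$. If $0\le y\le w$, the expected increment of $\psi(\langle k_t-x\rangle)$ is therefore at most
$$e^{\eta y}(\eta d+\eta^2)-\eta d=(e^{\eta y}-1)\eta(d+\eta)+\eta^2\le\eta^2 .$$
If $-1\le y<0$, it is at most $\psi(1)\le\eta^2$. For all other $y$ it is at most 0.

For a block with $M$ such intervals, add their $M$ functions. The sum is 0 when the block becomes low and $M\psi(w)$ when it becomes high. Its increments over the steps that begin while the block is low thus total at least $M\psi(w)$ times the number of upward passages. Blocks with positive drift are treated by reflection.

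At any time, at most two of all the chosen intervals lie within distance 1 of the count. So the expected total number of passages against the drift is at most $2\eta^2N/(M\psi(w))$. In each block, the number of passages in the other direction is larger by at most one. ∎

**Lemma 3.** *If the count starts on one side of a flat block, it reaches the other side within $T$ steps with probability at most $e^{-(Mw)^2/(32T)}$.*

*Proof.* By reflection, suppose that it starts below. Let $\Psi(y)=\sum\langle y-x\rangle^2/(2w)$, summed over the $M$ flat intervals $[x,x+w]$. The function $\Psi$ is 1-Lipschitz, its right derivative vanishes outside these intervals, and $\Psi(y)-y^2/(2w)$ is concave. By (2), the expected increment of $\Psi(k_t)$ is at most
$$\frac{Mw}{8T}+\frac1{2w}\le\frac{Mw}{4T}.$$
A crossing raises $\Psi$ by $Mw/2$, so the martingale part must reach $Mw/4$. Apply Azuma–Hoeffding with $b=1$. ∎

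**Proposition 1.** *Suppose that $m+3\le W$ and every block is steep or flat. From any initial profile, the expected number of times $t<N$ with $a(t)\notin PNE_{\lambda\delta}$ is at most $18T/\delta+\gamma N$, where*
$$\gamma=e^{-\eta w/3}+2e^{-(Mw)^2/(32T)}+ne^{-T/n}.$$
*The middle term can be omitted if all blocks are steep. Consequently $\mu(PNE_{\lambda\delta})\ge1-\gamma$ for every invariant $\mu$. If $\gamma\le1/2$, then also $\mathcal T_{BR^*}(PNE_{\lambda\delta})\le4\lceil72T/\delta\rceil$.*

*Proof.* Let $t\ge T$ and take a block containing $k_{t-T}$. Suppose that during the next $T$ steps neither adjacent block is crossed and every player is chosen. Then Lemma 1 applies with $x=3W+1$, and gives error at most $8\lambda W/(n-1)\le\lambda\delta$.

Some player is missed with probability at most $ne^{-T/n}$. Lemma 3 handles adjacent flat blocks. Each passage of a steep block spoils at most $T$ values of $t$. By Lemma 2 and (2), these passages spoil at most $Tn/W+Ne^{-\eta w/3}$ values in expectation. Since $T+Tn/W\le18T/\delta$, the first claim follows.

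For the second claim, start from $\mu$ and let $N\to\infty$. For the third, take $N=\lceil72T/\delta\rceil$. The probability that none of the first $N$ profiles is in $PNE_{\lambda\delta}$ is at most $3/4$, and we iterate. ∎

### 5.2 Proof of Theorems 1, 2 and 3

We take $T=\lceil\tau n\rceil$ for various $\tau$. Except in one case, we take $\eta=Mw/(16T)$. Then flat means $|d|\le2\eta$, condition (2) means $\eta w\ge1/2$, and
$$\gamma\le3e^{-\eta w/3}+ne^{-\tau}. \tag{3}$$
By the pigeonhole principle, a block containing $3M$ disjoint intervals, each steep or flat, is itself steep or flat. For large $C$, the hypotheses of all three theorems give $m+3\le W$.

*Proof of Theorems 1 and 2.* Put $w=m/8$ and $M=\lceil W/(4m)\rceil$. Then $Mw\ge\delta n/600$. For large $C$ we have $w\ge3$, and every block contains $3M$ segments $[jm+1,(j+1)m-1]$.

On such a segment, $d(a)=(z_j-k(a))/n$ for a constant $z_j$. One of the two intervals of length $w$ at the ends of the segment has distance at least $w$ from $z_j$. On that interval $d$ has constant sign, $|d|\ge w/n$, and $|d|$ varies by a factor of at most 2. So the interval is steep or flat. Moreover $\eta w\ge c\delta m/\tau$.

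Take $\tau=\ln n+2$. For large $C$ we get $\eta w\ge9$, so (3) gives $\gamma\le1/2$. This proves Theorem 1.

Take $\tau=\ln n+\sqrt{\delta m}$. Again $\eta w\ge9$, and (3) gives Theorem 2 with the first term of $R$.

Finally take $\tau=\ln n+m^2/n$ and $\eta=w/n$. All the chosen intervals are now steep. Condition (2) holds because $\tau\le\delta m/C$. Hence $\gamma\le2e^{-m^2/(192n)}$, which gives the second term of $R$. ∎

*Proof of Theorem 3.* Let $\tau$ be $\ln n+2$ or $\ln n+Q$. Put
$$w=10^{-6}\,\frac{\delta^2n}{V\tau},\qquad M=\Big\lceil \frac W{12w}\Big\rceil .$$
Then $w<W/24$, $\delta/(6528\tau)\le\eta\le1$ and $\eta w\ge cQ^3/\tau^2$. Since $Q^3\ge C^3\ln^2n$, for large $C$ we have $\eta w\ge9$, and in particular $w\ge3$.

Each block contains $6M$ disjoint closed intervals of length $w+1$. On at least $3M$ of them, the average variation of the functions $h^i\circ b^i$ is at most $V/(3M)$. Remove the first unit from each of these. Among profiles with count in one remaining interval, $d$ varies by at most
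$$\frac V{3M}+\frac wn\le\frac{5Vw}W\le\eta .$$
So each remaining interval is steep or flat. Proposition 1 and (3), with the two values of $\tau$, give the two conclusions. ∎

### 5.3 The game for Theorem 4

Put $\kappa=1/400$ and $\nu=\kappa/12$. Fix $K\ge100$ with $10^9Ke^{-K\nu^2}\le1$. Then take $\theta>0$ small enough in terms of $K$, and $\rho>0$ small enough in terms of $K$ and $\theta$. In Sections 5.3–5.6, the constants $c>0$ and those in $O(\cdot)$ depend only on $K$.

Let $\ell$ be a multiple of $m$, and assume
$$\rho^{-2}\le\ell\le\rho^2\sqrt n,\qquad 0<\delta\le\rho^2. \tag{4}$$

**Cells.** Put $k_*=\ell\lfloor n/(2\ell)\rfloor$ and $k_\pm=k_*\pm8\ell\lceil\rho n/(16\ell)\rceil$. The integers strictly between $k_-$ and $k_+$ are *inner*, and the inner multiples of $\ell$ are *junctions*. The junctions cut the real line into open *cells*, numbered $0,1,\dots$ from the left. Cell $j$ has *base* $k_-+j\ell$. An integer $k$ is assigned to the cell containing $k+\frac12$. It receives three signs $\sigma_k,\omega_k,\zeta_k$ according to the number of that cell modulo 8:

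| cell | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\sigma$ | + | + | + | + | − | − | − | − |
| $\omega$ | + | + | − | − | + | + | − | − |
| $\zeta$ | + | − | + | − | + | − | + | − |

Four consecutive cells with the same $\sigma$ form a *well*. Let $\chi_k=1$ for $k\ge k_*$ and $\chi_k=-1$ otherwise. Let $\xi(k)$ be $(k-k_*)/(k_+-k_-)$ truncated to $[-\frac12,\frac12]$. Define
$$D_k=K\omega_k\big(1-\sigma_k\xi(k)\big)+\theta(\sigma_k+\nu\chi_k).$$

**Payoffs.** Each player has a 1-Lipschitz function $f^i:\mathbb R\to\mathbb R$ that can vanish only at junctions. We set
$$u^i(0,\cdot)=0,\qquad u^i\Big(1,\frac j{n-1}\Big)=\frac\lambda n f^i\Big(j+1-\frac\iota2\Big).$$
The game is $\lambda$-Lipschitz. A player who observes the integer $z$ compares 0 with $f^i(z+\frac12)$ if $\iota=1$, and with $\frac znf^i(z)+(1-\frac zn)f^i(z+1)$ if $\iota=0$. In both cases she replies 1 exactly when $f^i$ is positive on the cell of $z$. Rounding does not change this cell.

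Any assignment of replies to cells can be realized by letting $f^i$ be the distance to the nearest junction, with suitable signs. Let $B_k$ be the set of players whose reply to $k$ is 1.

**Players.** There are four groups.

* *Witnesses.* Let $P=\ell\lceil4\delta n/\ell\rceil$ and $q=\lfloor\rho n\rfloor$. Write $\bar x$ for $x$ truncated to $[k_-+1,k_+-1]$. There are $q$ witnesses with $f^i(x)=\frac P2\cos\frac{\pi\bar x}{2P}$, and $q$ with $f^i(x)=\frac P2\sin\frac{\pi\bar x}{2P}$.
* *Memory players.* There are $2\lfloor\kappa(1-10\rho)n/2\rfloor$ of them, half labeled $+1$ and half $-1$. Such a player is in $B_k$ when her label equals $\sigma_k$.
* *Noise players.* There are $2\lfloor(1-\kappa)(1-10\rho)n/2\rfloor$ of them, labeled in the same way. Such a player is in $B_k$ when her label equals $\zeta_k$.
* *Fillers.* These are the remaining players, at least $8\rho n$ in number. Their replies are chosen so that $|B_x|=\lfloor x+nD_x/\ell\rfloor$ at every base $x$.

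The last choice is possible. The target is within $2\rho n$ of $n/2$, while the first three groups contribute between $n/2-5\rho n-2$ and $n/2-3\rho n$.

**Transition probabilities.** Let $s$ be the average of $\text{label}\cdot(2a^i-1)$ over memory players, and $y$ the same average over noise players. Put
$$v(\sigma,\zeta)=\tfrac14\big[\kappa(1-\sigma s)+(1-\kappa)(1-\zeta y)\big],\qquad v_k=v(\sigma_k,\zeta_k).$$

Let $X$ be the set of players using action 1, and $k=|X|$. The count rises with probability $\alpha=|B_k\setminus X|/n$ and falls with probability $\beta=|X\setminus B_{k-\iota}|/n$. For any set $B$, the numbers $|B\setminus X|$ and $|X\setminus B|$ have sum $|B\triangle X|$ and difference $|B|-k$. Hence
$$\alpha=v_k+O(\rho),\qquad\beta=v_{k-\iota}+O(\rho)\qquad(k_-\le k\le k_+). \tag{5}$$
If $k$ is not a junction, or if $\iota=0$, then $\alpha-\beta=(|B_k|-k)/n$. In that case
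$$\ell(\alpha-\beta)=D_k+O(\rho)\quad(k_-\le k\le k_+),\qquad \omega_k\ell(\alpha-\beta)\ge K/4\quad(\text{all }k). \tag{6}$$

Write $\mathcal Lg$ for the expected one-step increment of a function $g$. If $g$ is a function of the count and $g'_k=g(k+1)-g(k)$, then $\mathcal Lg=\alpha g'_k-\beta g'_{k-1}$. Away from junctions we also have
$$\mathcal L(ns)=\sigma_k-s,\qquad \mathcal L(ny)=\zeta_k-y. \tag{7}$$
At junctions, (7) holds with $\sigma_k$ and $\zeta_k$ replaced by numbers in $[-1,1]$.

### 5.4 Epochs and ready profiles

An *epoch* consists of $E=\lfloor\rho^2n\rfloor$ steps, indexed from its start. During an epoch $s,y,\xi$ change by $O(\rho)$. By (4), $5\ell^2\le\rho E$.

Lemmas 4–6 use a bounded number of test functions $g$, including $ns$ and $ny$. Each is determined at the start of the epoch and changes by $O(\ell)$ per step. The epoch is *good* if all of them satisfy
$$\Big|g(a(t))-g(a(0))-\sum_{u<t}\mathcal Lg(a(u))\Big|\le\rho E\qquad(t\le E).$$
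By Azuma–Hoeffding, from any initial profile,
$$\mathbb P(\text{the epoch is not good})=O\big(e^{-c\rho^4n/\ell^2}\big). \tag{8}$$

A profile is *ready* if $\ell\operatorname{dist}(k,[k_-,k_+])\le3\rho E$ and $|y|\le0.99$.

**Lemma 4.** *From any profile, $O(\ell/\rho^2)$ consecutive good epochs lead to a ready profile. A good epoch that starts at a ready profile ends at one, and spends $O(E/\ell)$ steps at junctions.*

*Proof.* First let $g=\ell\operatorname{dist}(k,[k_-,k_+])$, so that $g\le\ell n$. Outside $[k_-,k_+]$, (6) gives $\mathcal Lg\le-1$. If a good epoch stays outside, $g$ falls by at least $E/2$. Otherwise, considering the last visit to $[k_-,k_+]$ shows that $g$ ends at most at $\ell+2\rho E\le3\rho E$. So the first condition of readiness is attained in $O(\ell/\rho^2)$ epochs and then persists. Assume it from now on.

For each base $x$ with $\zeta_x=-1$, put $\varphi_-(x+j)=j(\ell-j)$ for $0\le j\le\ell$. Put $\varphi_-=0$ elsewhere. Define $\varphi_+$ likewise for $\zeta_x=1$. Where $\varphi_\pm>0$, (6) gives
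$$\mathcal L\varphi_\pm=(\alpha-\beta)(\ell-2j)-(\alpha+\beta)\ge-2K .$$
Where $\varphi_\pm=0$, we have $\mathcal L\varphi_\pm\ge0$.

Suppose that the epoch starts with $y\ge0.985$. Let $g_0(k_-)=0$, let $g_0$ have increments $\ell\omega_k$, and put $g=g_0+10\varphi_-$. We claim that throughout the epoch
$$\mathcal Lg\ge K/4-20K\cdot\mathbf 1\{\varphi_-(k)>0\}. \tag{9}$$
Away from junctions this follows from (6). At a junction, exactly one adjacent cell has $\zeta=-1$.

* Suppose that $\iota=1$, or that this cell is on the right. By (5), the count moves toward it with probability at least $1/5$. So $\mathcal Lg\ge2(\ell-1)-\ell\ge K/4$.
* Suppose that $\iota=0$ and this cell is on the left. By (6), $\mathcal Lg\ge\omega_k\ell(\alpha-\beta)-2\beta\ell+10\beta(\ell-1)\ge K/4$.

This proves (9). Now $g\le5\ell^2\le\rho E$ everywhere, and $g\ge-3\rho E$ initially. Hence $\sum\mathcal Lg\le5\rho E$ over a good epoch. By (9), at least $E/100$ steps have $\varphi_->0$. Then (7) gives
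$$n(y_E-y_0)\le(0.98-y_0+O(\rho))E\le-E/300 .$$
The case $y_0\le-0.985$ is the same with $\varphi_+$. If $|y_0|<0.985$, then $|y_E|\le0.99$. So the second condition is attained in $O(\rho^{-2})$ further epochs and persists.

Finally, suppose that the epoch starts at a ready profile. Then initially
$$1/800\le v(\sigma,\zeta)\le1/2. \tag{10}$$
By (5), $\mathcal L(\varphi_++\varphi_-)\ge c\ell$ at junctions. Elsewhere it is at least $-2K$. Since $0\le\varphi_++\varphi_-\le\rho E$, a good epoch has $O(E/\ell)$ steps at junctions. ∎

### 5.5 The frozen walks

Consider a good epoch that starts at a ready profile. In this section $s,y,\xi,v$ denote initial values. Put
$$\Lambda_\sigma=\frac1{v(\sigma,+)}+\frac1{v(\sigma,-)},\qquad r=\frac{\Lambda_+-\Lambda_-}{\Lambda_++\Lambda_-}.$$
For $s\ge0$, (10) shows that
$$\frac{v(-,\zeta)}{v(+,\zeta)}=1+\frac{\kappa s}{2v(+,\zeta)}\in[1+\kappa s,\,1+s].$$
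So $\Lambda_+/\Lambda_-$ lies in the same interval. Also, $r$ is odd in $s$. Therefore $r$ has the sign of $s$, and
$$4\nu|s|\le|r|\le\min\{|s|/2,\ 1/3\}. \tag{11}$$

We compare the count with three walks of period $8\ell$. For these walks only, extend the signs periodically from $[k_-,k_+)$ to $\mathbb Z$. Let $\hat D$ be one of
$$\hat D^0_j=K\omega_j(1-\sigma_j\xi),\qquad \hat D_j^\pm=\hat D_j^0+\theta(\sigma_j\pm\nu),$$
and define
$$\hat\alpha_j=v_j,\qquad\hat\beta_j=v_{j-\iota}\exp\Big(-\frac{\hat D_{j-\iota}}{\ell v_{j-\iota}}\Big),\qquad\hat{\mathcal L}g(j)=\hat\alpha_jg'_j-\hat\beta_jg'_{j-1}.$$

If $g'=O(\ell)$ and $\hat{\mathcal L}g=O(1)$, then throughout the epoch, at inner counts $k$,
$$\mathcal Lg-\hat{\mathcal L}g(k)=\begin{cases}(D_k-\hat D_k)\,g'_{k-1}/\ell+O(\rho)&\text{away from junctions},\\ O(\rho\ell)&\text{at junctions}.\end{cases} \tag{12}$$
The second line follows from (5). For the first, write
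$$\hat{\mathcal L}g(k)=\hat\alpha_k(g'_k-g'_{k-1})+(\hat\alpha_k-\hat\beta_k)g'_{k-1}.$$
Since $\ell(\hat\alpha_k-\hat\beta_k)=\hat D_k+O(1/\ell)$, this forces $g'_k-g'_{k-1}=O(1)$. Now expand $\mathcal Lg$ in the same way and use (5) and (6).

By Lemma 4, the $O(\cdot)$ terms in (12) add up to $O(\rho E)$ over the epoch.

**Lemma 5.** *If $\xi-r\ge\nu^2$, then $s_E\le\max\{s-\frac E{10n},-\frac12\}$. If $r-\xi\ge\nu^2$, then $s_E\ge\min\{s+\frac E{10n},\frac12\}$.*

*Proof.* Use $\hat D^0$. Define $H$ by $H_{k_-}=0$ and $H_{j+1}-H_j=\hat D^0_j/(\ell v_j)$. Then $H$ vanishes at the ends of each well. In a well of sign $\sigma$ it peaks at the center, at height $H^\sigma=K(1-\sigma\xi)\Lambda_\sigma$. Thus
$$H^--H^+=K(\Lambda_++\Lambda_-)(\xi-r).$$

Let $\pi$ be the probability distribution on a period that is proportional to $e^{H_j}$ if $\iota=1$, and to $e^{H_{j+1}}/v_j$ if $\iota=0$. It satisfies $\pi_j\hat\alpha_j=\pi_{j+1}\hat\beta_{j+1}$ and $\pi_j\ge c/\ell$. Let $p=\pi(\sigma=+)$.

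The increments of $H$ have size at most $1200K/\ell$. So each well has at least $\ell/(1200K)$ sites where $H$ is within 1 of its peak. If $\xi-r\ge\nu^2$, it follows that
$$p\le\frac{4\ell\cdot800\,e^{H^+}}{(\ell/1200K)\,e^{H^--1}}\le2\cdot10^7Ke^{-K\nu^2}\le\frac1{20}.$$
Likewise $p\ge19/20$ if $r-\xi\ge\nu^2$.

Put $F_j=\mathbf 1\{\sigma_j=+\}-p$, and define $g$ by
$$\pi_j\hat\alpha_jg'_j=c_0+\sum_{i=k_-}^j\pi_iF_i,$$
with $c_0$ chosen to make $g$ periodic. The partial sums lie in $[0,1]$ and vanish at the end of each period, so $-1\le c_0\le0$. Hence $\hat{\mathcal L}g=F$, $g'=O(\ell)$, $g'_{k_\pm-1}\le0$, and the oscillation of $g$ is $O(\ell^2)$.

Keep $g$ on $[k_-,k_+]$ and continue it as a constant on each side. With $F$ now defined by the true signs, the two sides behave as follows.

* For $k\ge k_+$, we have $\mathcal Lg\ge0\ge F_k$.
* For $k\le k_-$, we have $\mathcal Lg\le F_k+O(\rho)$. Indeed, $\mathcal Lg=0$ for $k<k_-$. At $k_-$, the equation $\hat{\mathcal L}g=F$ gave $g'_{k_-}\le(1-p)/\hat\alpha_{k_-}$, and (5) applies.

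Suppose that $\xi-r\ge\nu^2$. Then $\xi>-1/3$, so the count stays above $k_-$. By (12),
$$\sum_{t<E}F_{k_t}\le\sum_{t<E}\mathcal Lg+O(\theta E)=O(\theta E).$$
So at most $E/10$ steps have $\sigma=+$. By (7) and Lemma 4,
$$n(s_E-s)\le(-0.8-s+O(\rho))E .$$
This is at most $-E/10$ if $s\ge-0.6$. If $s<-0.6$, then $s_E\le-1/2$.

If $r-\xi\ge\nu^2$, the count stays below $k_+$. We obtain $\sum F_{k_t}\ge-O(\theta E)$ and conclude in the same way. ∎

**Lemma 6.** *There is $c>0$ such that, with $\Delta=c\theta E/\ell$:*

*(a) If $s\le-\frac12$ and $\xi\ge-0.45$, then $k_E\le k_0-\Delta$. If $s\ge\frac12$ and $\xi\le0.45$, then $k_E\ge k_0+\Delta$.*

*(b) Let $|\xi|\le0.45$. If $|s|\le\nu$, or if $|\xi|\ge\nu^2$ and $s\xi\ge0$, then $|k_E-k_*|\ge|k_0-k_*|+\Delta$.*

*Proof.* For the walk $\hat D^\pm$, summing over a period gives
$$\Gamma^\pm:=\sum_j\ln(\hat\alpha_j/\hat\beta_j)=2\theta(\Lambda_++\Lambda_-)(r\pm\nu).$$
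The recursion $\hat\alpha_jg'_j=e^{\Gamma^\pm/(8\ell)}\hat\beta_jg'_{j-1}$ therefore has a positive periodic solution. Normalize it to have mean $\ell$. By (10), its terms then lie between $c\ell$ and $O(\ell)$. Let $g^\pm$ have these increments and vanish at $k_*$. Then
$$g^\pm(k)=\ell(k-k_*)+O(\ell^2),\qquad\hat{\mathcal L}g^\pm(j)=\big(e^{\Gamma^\pm/(8\ell)}-1\big)\hat\beta_j(g^\pm)'_{j-1}.$$
The last expression is $O(\theta)$ and has the sign of $r\pm\nu$. Its absolute value is at least $c\theta$ whenever $|r\pm\nu|\ge\nu/2$.

(a) Let $s\le-\frac12$ and $\xi\ge-0.45$. Then $r+\nu\le-\nu$ by (11), and the count stays above $k_-$. Use $g^+$, continued linearly beyond $k_+$ with its last increment. For $k\ge k_+$, (6) gives $\mathcal Lg^+\le-c$. At inner counts, use (12) together with $D_k-\hat D_k^+\le O(\rho)$. It follows that $g^+$ falls by at least $(c\theta-O(\rho))E$. Its increments are positive and $O(\ell)$, which proves the claim. The other case uses $g^-$, continued linearly below $k_-$.

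(b) The count stays inner. Let $g=g^+$ to the right of $k_*$ and $g=-g^-$ to the left. At $k_*$ both moves increase $g$, so $\mathcal Lg\ge c\ell$.

If $|s|\le\nu$, then $r+\nu\ge\nu/2$ and $r-\nu\le-\nu/2$. Under the other hypothesis, the count stays on one side of $k_*$, and the inequality for that side holds. On each side, $D_k$ differs by $O(\rho)$ from the corresponding $\hat D_k^\pm$. So (12) shows that $g$ rises by at least $(c\theta-O(\rho))E$. Finally, $g(k)=\ell|k-k_*|+O(\rho E)$. ∎

### 5.6 The count keeps moving

**Proposition 2.** *Let $J_0=\lceil15n/E\rceil$. In $J$ consecutive good epochs that start at a ready profile, two of the counts at epoch boundaries differ by at least $\min\{\nu^2\rho n,\ (J-J_0)\Delta/2\}$.*

*Proof.* Suppose that all these counts differ by less than $\nu^2\rho n$. Then at epoch boundaries $\xi$ stays within $\nu^2$ of its first value $\xi_0$. Lemmas 5 and 6 and (11) are symmetric under a change of sign, so assume $\xi_0\ge0$.

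We split the epochs into three consecutive phases, some possibly empty. In the first, Lemma 6(b) applies. In the second, Lemma 5 drives $s$ to $\pm\frac12$, which takes at most $J_0$ epochs. In the third, Lemma 5 keeps $s$ at or beyond that value, and Lemma 6(a) applies with a fixed direction. There are three cases.

* *$\xi_0\le2\nu^2$.* Here $|\xi|\le3\nu^2$. The first phase lasts while $|s|\le\nu$. Once $|s|>\nu$, (11) gives $|r|\ge4\nu^2$. From then on Lemma 5 applies in the direction of the sign of $s$.
* *$2\nu^2<\xi_0\le0.4$.* Here $\nu^2\le\xi\le0.45$. The first phase lasts while $s\ge0$. Once $s<0$, we have $\xi-r\ge\nu^2$, and Lemma 5 keeps $s$ negative.
* *$\xi_0>0.4$.* Here $\xi-r\ge\nu^2$ throughout, since $r\le1/3$. The first phase is empty.

The first or the third phase has at least $(J-J_0)/2$ epochs, and Lemma 6 gives the claim. ∎

### 5.7 Proof of Theorem 4

**Lemma 7.** *Let $T\le t$. The probability that $a(t)\in PNE_{\lambda\delta}$ and the truncated count $\bar k$ takes two values at least $4P$ apart during $[t-T,t]$ is at most*
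$$2T\exp\Big(-\frac{qP}{16n}e^{-2T/n}\Big).$$

*Proof.* One of the two witness functions $f$ has $|f(k_t)|\ge P/\sqrt8$. Say $f(k_t)>0$; the other sign is symmetric. A witness of this kind who plays 0 at time $t$ gains at least $\frac\lambda n(P/\sqrt8-1)>\lambda P/(4n)\ge\lambda\delta$ by switching.

The truncated count has covered a full period of $f$ in unit steps. So $f(k_u)=-P/2$ for some $u\in[t-T,t]$. Since $f$ is 1-Lipschitz, the next $\lfloor P/4\rfloor$ steps end before $t$, and any witness of this kind chosen during them adopts 0. Hence no such witness can have her last revision up to time $t$ in this stretch.

Now fix a kind and a stretch; there are at most $2T$ choices. Let $U$ be the number of witnesses of this kind who are not chosen between the end of the stretch and time $t$. Each is counted with probability at least $e^{-2T/n}$. Put $x=\lfloor P/4\rfloor/n\in[P/(8n),1]$. The draws in the stretch are independent of the later ones, so they miss all these $U$ witnesses with probability at most $\mathbb Ee^{-xU}$. By negative association,
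$$\mathbb Ee^{-xU}\le\big(1-e^{-2T/n}(1-e^{-x})\big)^q\le\exp\big(-qxe^{-2T/n}/2\big).\qquad∎$$

*Proof of Theorem 4.* The numbers $K,\theta,\rho$ are now fixed, and constants may depend on all three. Let $\ell$ be the least multiple of $m$ that is at least $\rho^{-2}$. Then $\ell=O(m)$, and (4) holds for $\delta_0\le\rho^2$ and large $n$.

From any profile, run the $O(\ell)$ epochs of Lemma 4, followed by $J=J_0+\lceil8P/\Delta\rceil+4$ more. Let $t$ be the final time and put $T=JE$. Since $P\le4\delta n+\ell$, we have $T/n=O(1+\delta\ell)$.

Suppose that all these epochs are good. We have $4P+2\Delta\le22\rho^2n\le\nu^2\rho n$. So Proposition 2 gives two ready profiles during $[t-T,t]$ whose counts differ by at least $4P+2\Delta$. At a ready profile, $|k-\bar k|\le3\rho E/\ell+1\le\Delta$. The two truncated counts thus differ by at least $4P$.

By (8) and Lemma 7, for every initial profile and large $n$,
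$$\mathbb P\big(a(t)\in PNE_{\lambda\delta}\big)\le n^2\Big[e^{-cn/m^2}+\exp\big(-c\,\delta n\,e^{-C\delta m}\big)\Big]. \tag{13}$$
The constants here do not depend on $\delta_0$. Choose $\delta_0\le1/(6C)$. Then $e^{-C\delta m}\ge n^{-1/6}$, while $\delta n\ge\delta_0\sqrt n$. When $m=1$, both exponents in (13) are linear in $n$. As $S\ge\ln^2n$, in all cases (13) is at most $e^{-cS}$ for a smaller $c$.

Start from an invariant distribution $\mu$. Then (13) gives $\mu(PNE_{\lambda\delta})\le e^{-cS}$. By (1), the same holds for $BR$ after decreasing $c$.

For either dynamic, a stationary chain visits $PNE_{\lambda\delta}$ before time $N$ with probability at most $Ne^{-cS}$. So some initial profile has expected hitting time at least $\frac12\lfloor e^{cS}/2\rfloor$. Decreasing $c$ once more completes the proof. ∎

### 5.8 Proof of Theorem 5

We use $BR$, and again write $B_z=\{i:b^i(z)=1\}$. By Lemma 1, we are done if at any time all players are satisfied. Given a set of at most two consecutive observations, call a player *wrong* if her action is her reply to none of them. A player who has just replied to one of them is not wrong.

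*Case $\iota=0$.* At count $k$, the number of unsatisfied players using 0 minus the number using 1 is $|B_k|-k$. Direct $k$ upward if $k<n$ and $|B_k|\ge k$, and downward otherwise. Each step follows the direction with probability at least $1/2$. After at most $n$ such steps, the count lies in a pair $\{z,z+1\}$ whose members point at each other. Define wrong players by this pair.

If $j$ wrong players use 0, then at count $z$ one of them is chosen with probability at least $j/n$. The count then returns to $z$ with probability at least $1/2$. Remove all these players in this way, and then remove the wrong players using 1 from count $z+1$.

Since $j!/n^j\ge e^{-n}$, the whole sequence has probability at least $e^{-O(n)}$, and its length is $O(n)$. At its end Lemma 1 applies with $x=1$ and $m=0$.

*Case $\iota=1$.* Direct the edge $\{z,z+1\}$ upward if $|B_z|>z$, and downward otherwise. From every profile whose count is the tail of an edge, some unsatisfied player moves the count along that edge. After at most $n$ such moves we reach a count $k$ with no outgoing edge. Define wrong players by $\{k-1,k\}\cap[0,n-1]$.

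At count $k$ a wrong player is unsatisfied. Move her, and then return to $k$ along the edge. Both moves are replies to $k-1$ or $k$, so the number of wrong players falls. Within $3n$ moves in total, each of probability at least $1/n$, Lemma 1 applies.

In both cases the estimate holds from every profile, and repeated attempts give the bound. ∎

## 6 Remarks

**1. The optimal error.** The term $m/n$ is also necessary. For $2\le m\le n$, give $m-1$ players the dominant action 1. Give one player the payoffs $u(0,x)=0$ and $u(1,x)=\lambda\big(x-\frac{m-1}{2(n-1)}\big)$, and give all others the dominant action 0. The profile in which only the first $m-1$ players use 1 is absorbing, and its error is $\lambda(m-1)/(2(n-1))$.

In any game, the error is at most $2\lambda$ once everyone has revised. So by Theorems 1 and 4, the smallest error guaranteed in polynomial time has order
$$\lambda\min\Big\{1,\ \frac mn+\frac{\ln n}m\Big\}$$
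for all $1\le m\le n$, except possibly when $\sqrt n/\ln n<m<\sqrt{n\ln n}$.

**2. The optimal time.** For $BR^*$, the factor $1/\delta$ in Theorem 1 cannot be removed. Fix $\delta\le10^{-3}$, and let $\iota=0$ and $1\le m\le\sqrt n$. In Section 5.3, take instead $\ell=2m$ and $q=\lfloor n/10\rfloor$, and let $k_-,k_+$ be multiples of $\ell$ nearest to $n/4,3n/4$. Make every non-witness a filler, with $|B_x|=\lceil x+\eta n\rceil$ at each base, where $\eta=200\delta/\ln n$. Start at count $\lfloor n/3\rfloor$, with each kind of witness split evenly between the actions. Put $T=\lfloor n\ln n/10\rfloor$.

The following hold with probability tending to 1.

* Until time $T$, each kind has witnesses on both actions who have not been chosen. This excludes $PNE_{\lambda\delta}$.
* By Azuma–Hoeffding, $k_t=n/3+\eta t+o(n)$ uniformly for $t\le n/(3\eta)$. So the count gains more than $4P$ in every $T$ steps.
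* By Lemma 7 and a union bound, $PNE_{\lambda\delta}$ is then avoided for $T\le t\le n/(3\eta)$.

Thus $\mathcal T_{BR^*}(PNE_{\lambda\delta})\ge(1-o(1))\,n\ln n/(600\delta)$.

**3. The condition on $V$.** The game of Theorem 4 has the same replies under exact observation as under mesh $m$, and it has $V\le1+n/m$. With $m=\lfloor\ln n\rfloor$, exact observation therefore already fails for $V=O(n/\ln n)$. Theorem 3 covers $V=o(n/\ln^2n)$. We do not know the threshold between these two orders.
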